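# The Price of Discarding Failed Trajectories in Multi-Turn Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling fine-tuning keeps the correct trajectories of an agent and discards the rest. We determine how much this can cost in a task with $H$ turns and $K$ actions per turn. We assume that the tool has a Markov state, that a finite policy class $\Pi$ contains a mistake-free policy, and that the reference policy covers the relevant state distributions within a factor $C$.

If the tool reports the first mistake, the failed trajectories give error $\epsilon$ after $O(K\log|\Pi|/\epsilon)$ episodes. Once they are discarded, every learner needs superpolynomially many episodes in the worst case, even if the reference policy succeeds three times out of four. At error $1/100$ and with $\log|\Pi|=O(H)$, we prove upper and lower bounds with matching powers of $H$. With random tools and fixed $K$, the complexity is $\exp((2+o(1))\sqrt{H\log K\log C})$ as $H\to\infty$ and then $C\to\infty$. With deterministic tools, unlimited retries on each prompt, $K=2$ and $C=H$, it is $\exp(\widetilde\Theta(H^{1/3}))$.

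Both lower bounds persist if failed trajectories are kept but carry only a final-answer label. Such trajectories still have value: on two-turn tasks with a random tool and a large policy class, they improve the optimal rate from $1/\epsilon^2$ to $1/\epsilon$.

## 1 Introduction

A standard way to improve a tool-using language model is to sample trajectories, check their answers, and fine-tune on those that pass (Zelikman et al., 2022; Dong et al., 2023). Xiong et al. (2024) compare this method, known as RAFT, with their multi-turn preference learning algorithms M-DPO and M-KTO. The latter perform better, and the authors attribute the difference to the negative signal in incorrect trajectories.

That comparison leaves a basic question open. Is RAFT merely a poor way to use correct trajectories, or do correct trajectories lack the information needed to learn?

There is reason to expect the first answer. A failed trajectory has reward zero, so it contributes nothing to an importance-weighted estimate of value, and correct trajectories alone can evaluate any policy. However, the weights can grow exponentially with the number of turns. The real question is what happens when the reference policy covers the *states* that matter, but not whole trajectories.

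We show that the second answer is then the right one, and we identify the cost. The table gives the worst-case number of episodes needed for error $1/100$, under the two assumptions of Section 1.1, with $K=2$ and $|\Pi|\le 2^H$.

| Failed trajectories | Deterministic tools, $C=H$ | Random tools, $C$ a large constant |
|---|---|---|
| Kept, first mistake reported | $O(H)$ | $O(H)$ |
| Kept, final-answer label only | $\exp(\widetilde\Theta(H^{1/3}))$ | $\exp(\Theta(H^{1/2}))$ |
| Discarded | $\exp(\widetilde\Theta(H^{1/3}))$ | $\exp(\Theta(H^{1/2}))$ |

The first row is a classical elimination argument. The other two rows are our main results, and they have three consequences.

1. When tools report mistakes, no loss function, curriculum or exploration rule makes up for discarding the failures.
2. Rerunning a deterministic tool helps, but it does not restore polynomial complexity. In particular, step labels estimated by rollouts cannot always replace a true error report.
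3. The superpolynomial advantage comes from learning *where* a trajectory failed. Without that information, keeping failures leaves the powers of $H$ unchanged, although it can still save a factor $1/\epsilon$.

### 1.1 Problem Formulation

**Definition 1 (Task).** There are finite state spaces $\mathcal S_1,\dots,\mathcal S_H$ and an action set of size $K\ge2$. The prompt is $s_1\sim d_0$. At turn $h$ the agent takes an action $a_h$, and the tool returns $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. Each step has an unknown label $r_h(s_h,a_h)\in\{0,1\}$, and label $0$ is a *mistake*. The utility of a trajectory is
$$u^*(\tau)=\min_{h\in[H]} r_h(s_h,a_h).$$
We call $\tau$ *correct* if $u^*(\tau)=1$, and write $J(\pi)=\mathbb E_\pi u^*(\tau)$. The tools are *deterministic* if every $\mathbb P_h(\cdot\mid s,a)$ is a point mass.

This is the binary case of the step-wise utility in Example 3 of Xiong et al. (2024). Their state is the whole history. We allow any Markov state, such as the memory of an interpreter.

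The learner knows a Markov reference policy $\pi_{\rm ref}$ and a finite class $\Pi$ of deterministic Markov policies. It has no model of the labels or the transitions. Define the sub-probability measures
$$d_h^\pi(s)=\Pr\nolimits_\pi(s_h=s,\ \text{no mistake before turn }h),\qquad \mu_h=d_h^{\pi_{\rm ref}}.$$
Let $\overline\Pi$ consist of the policies that, at each turn $h$, use the turn-$h$ rule of some member of $\Pi\cup\{\pi_{\rm ref}\}$.

**Assumption 1 (Realizability).** Some $\pi^*\in\Pi$ satisfies $r_h(s,\pi^*_h(s))=1$ for all $h$ and $s$.

**Assumption 2 (Coverage).** For a known $C\ge2$, we have $d_h^\pi(s)\le C\mu_h(s)$ for all $\pi\in\overline\Pi$, $h$ and $s$.

In each episode the learner draws a fresh prompt or reuses an earlier one. It then runs any policy, which may be randomized and history-dependent.

**Definition 2 (Feedback).** The learner always sees the prompt. It also receives one of the following.

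- **Error feedback:** the trajectory up to its first mistake, with that mistake marked, or the whole trajectory if it is correct.
- **Outcome feedback:** the whole trajectory and $u^*(\tau)$.
- **Success-only feedback:** the whole trajectory if it is correct, and the symbol $\bot$ otherwise.

Discarding failures turns either of the first two kinds into the third. Even then, the learner knows which episodes failed. A learner is *$\epsilon$-accurate* on a family of tasks if, on each of them, it outputs a policy $\hat\pi$ with $J(\hat\pi)\ge1-\epsilon$ with probability at least $2/3$. The output need not belong to $\Pi$.

**Example 1 (Rejection sampling).** RAFT uses success-only feedback. So do its variants that reweight prompts by pass rate or mix several sampling policies.

**Example 2 (Preference learning).** Outcome feedback suffices to form correct–incorrect pairs and to simulate Bradley–Terry comparisons with utility $u^*$. It therefore covers M-DPO and M-KTO with final-answer checking.

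**Example 3 (Rollout labels).** With deterministic tools, repeating a prompt and an action prefix returns the agent to the same state. The protocol therefore includes tree search and the rollout-based step labels of Wang et al. (2023).

**Notations.** Logarithms are natural. Appendix A lists the main symbols.

### 1.2 Related Work

**Learning from correct trajectories.** Tajwar et al. (2024) and Setlur et al. (2024) study why negative updates help particular training methods. Xiong et al. (2025) and Chaudhry (2026) compare rejection sampling with reinforcement learning experimentally. On the theoretical side, Joshi et al. (2025) learn from correct demonstrations given a realizable reward class, and Rajaraman et al. (2026) analyze rejection sampling under sequence-level coverage. We assume neither, and our lower bounds apply to all learners.

**Policy search under state coverage.** Algorithm 1 is policy search by dynamic programming (Bagnell et al., 2003), applied to blocks of turns with importance sampling. Krishnamurthy et al. (2025) prove an exponential lower bound for agnostic policy learning with an exploratory reset distribution. They also show that the errors of this form of policy search can compound under realizability. Our lower bounds assume realizability and are not tied to an algorithm. Balancing block length against error growth is an existing idea, which gives $\exp(\widetilde O(\sqrt H))$ bounds with linear value functions (see Kane et al., 2023).

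We borrow two devices from rich-observation lower bounds (Krishnamurthy et al., 2016; Sekhari et al., 2021): randomly relabeled states, and a hidden bit that wrong actions redraw. To our knowledge, the cancellations across blocks and epochs in Section 3 and the list construction in Algorithm 2 are new.

**Outcome and process supervision.** Jia et al. (2025) show that outcome supervision is only polynomially harder than process supervision, given state-action coverage and a realizable class of additive rewards. Chen et al. (2025) study the online problem and give an exponential separation that arises from exploration. Ren and Xie (2026) study offline learning from trajectory-level labels. Our separation holds with good state coverage, when only the policy is modeled and step labels are combined by a minimum.

## 2 Algorithms Development

We first record how to use failed trajectories, and then develop two algorithms that do without them.

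### 2.1 Learning with Failed Trajectories: Elimination

The following baselines are standard. The first is the halving argument of Littlestone (1988), with $K$ actions.

**Proposition 1.** Under Assumption 1, there is an $\epsilon$-accurate learner using

- (a) $\lceil3K\log|\Pi|/\epsilon\rceil$ episodes of error feedback, or
- (b) $\lceil K^H\log(3|\Pi|)/\epsilon\rceil$ episodes of outcome feedback.

For (a), keep a set of surviving policies and play their most popular action at each state. After a mistake, delete the policies that recommended it. For (b), play uniformly random actions and delete every policy that agrees with an entire failed trajectory.

### 2.2 Learning without Failed Trajectories: Random Tools

Without error reports, we can learn backward in time, judging early actions by whether an already learned continuation succeeds after them. A correct action may then be blamed for a later mistake. Under Assumption 2, each backward step can multiply the error by $C$.

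Handling $w$ turns at once reduces the number of backward steps, at a sampling cost of $K^w$. Later blocks need more precision, so they should be shorter.

> **Algorithm 1: Block policy search**
>
> 1. Set $L=2\sqrt{H\log K\log C}$. Divide the turns into consecutive blocks of lengths $w_j=\lceil (L-2(j-1)\log C)/\log K\rceil$, $j=1,2,\dots$, truncating at turn $H$.
> 2. For each block $j$, from last to first:
>    - Run $n_j$ episodes on fresh prompts. Use $\pi_{\rm ref}$ before the block, uniform actions inside it, and $\hat\pi$ after it.
>    - On this block, set $\hat\pi$ to the member of $\Pi$ that agrees, throughout the block, with the most correct trajectories.

### 2.3 Learning without Failed Trajectories: Deterministic Tools

A deterministic tool lets us try many continuations from one state. One success certifies that the preceding actions were not mistakes. We therefore maintain a *list* of continuations. Letting the list grow prevents its error from compounding. From time to time, we use the certified actions to replace the list by a single policy.

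A *prefix at turn $h$* is a fresh prompt together with a fixed random seed for running $\pi_{\rm ref}$ before turn $h$. It can be replayed exactly. A continuation *solves* the prefix if the combined trajectory is correct.

Set $\ell=\lceil H^{1/3}\rceil$. Divide the turns into at most $\ell$ stages, each consisting of at most $\ell$ windows of at most $\ell$ turns.

> **Algorithm 2: List and certify**
>
> Process the stages from last to first. Suppose the current stage has windows starting at $t_1<\dots<t_p$, and $\hat\pi$ is already defined from the next stage's first turn $t_{p+1}$ onward.
>
> 1. Set $\mathcal L_{p+1}=(\hat\pi)$. For $i=p,\dots,1$:
>    - Draw $n_0$ prefixes at turn $t_i$. From each, run every action sequence for window $i$, followed by every $g\in\mathcal L_{i+1}$.
>    - For $\pi\in\Pi$, let $(\pi,g)$ follow $\pi$ in the window and $g$ afterward. Form $\mathcal L_i$ by choosing $G|\mathcal L_{i+1}|$ such pairs, with repetition allowed. Each choice maximizes the number of newly solved prefixes.
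> 2. For each turn $h$ of each window $i$:
>    - Draw $n_0$ prefixes at turn $h$. From each, run every action sequence for the rest of the window, followed by every $g\in\mathcal L_{i+1}$.
>    - Call an action *certified* at a prefix if one of these runs starts with it and is correct. Set $\hat\pi_h$ to the turn-$h$ rule in $\Pi$ whose action is certified most often.

Only correct trajectories are needed. By determinism, $(\pi,g)$ solves a prefix exactly when one of the correct runs from that prefix with continuation $g$ agrees with $\pi$ on the window. The parameters $n_j$, $n_0$ and $G$ are set in Appendix B.

### 2.4 Theoretical Result

**Theorem 1 (Random tools).**

(a) Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-accurate with
$$O\!\left(\frac{KH^3\log(2H|\Pi|)}{\epsilon^2}\,\exp\!\big(2\sqrt{H\log K\log C}\big)\right)$$
episodes of success-only feedback.

(b) For every $\beta\in(0,1)$ there is $C_0$ with the following property. Fix $K\ge2$ and $C\ge C_0$, and let $H$ be sufficiently large. There is a family of single-prompt tasks satisfying Assumptions 1 and 2, with $|\Pi|=K^H$ and $J(\pi_{\rm ref})\ge3/4$, on which every $1/100$-accurate learner needs at least
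$$\exp\!\big((2-\beta)\sqrt{H\log K\log C}\big)$$
episodes, even with outcome feedback.

**Theorem 2 (Deterministic tools).**

(a) Under Assumptions 1 and 2 and with deterministic tools, Algorithm 2 is $\epsilon$-accurate with
$$\big(KCH\log(e/\epsilon)\big)^{O(H^{1/3})}\cdot\frac{\log(2|\Pi|)}{\epsilon^2}$$
episodes of success-only feedback.

(b) For all sufficiently large $H$, there is a family of tasks with deterministic tools satisfying Assumptions 1 and 2, with $K=2$, $C=54H^{2/3}\le H$, $|\Pi|=2^H$ and $J(\pi_{\rm ref})\ge3/4$, on which every $1/100$-accurate learner needs at least $\exp(H^{1/3}/4)$ episodes, even with outcome feedback.

By Proposition 1(a), error feedback learns both families in $O(H)$ episodes.

The last result compares outcome feedback with success-only feedback at a fixed horizon.

**Theorem 3 (Final-answer checking).** Let $\epsilon\le1/10$ and let $N\ge\epsilon^{-8}$ be an integer. There is a family of tasks with a random tool, $H=K=C=2$ and $|\Pi|=N$, satisfying Assumptions 1 and 2, for which $\epsilon$-accurate learning takes

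- $O(\log N/\epsilon)$ episodes of outcome feedback, and
- $\Theta(\log N/\epsilon^2)$ episodes of success-only feedback.

## 3 Hard Instances

We describe the constructions for Theorems 1(b) and 2(b) here and analyze them in Appendix B.

In both, $\pi_{\rm ref}$ is uniform and $\Pi$ consists of the $K^H$ fixed action sequences. The mistake-free policy is a secret sequence $\theta$. An action $a_h\ne\theta_h$ is a *deviation*, and only some deviations are mistakes.

Each task has a small latent state. A mistake moves it to an absorbing value, *dead*, and all other values are *live*. After the construction ends, the live values merge into one and no further mistakes occur.

The hidden state consists of the latent value, a uniform nonce in $[M]$, and any further data specified below. The learner sees its image under a secret permutation $\sigma_h$. For large $M$ this image is uninformative (Lemma 1), so the learner effectively submits action sequences and receives their outcomes.

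### 3.1 Random Tools: Moving Failures to the Next Block

Coverage forces the reference policy to visit the dangerous states that $\theta$ visits. Failures at those states would reveal $\theta$. We cancel this signal by arranging that, when fewer runs fail in one block, equally many more fail in the next. The probability mass needed for the cancellation shrinks by a factor of order $C$ per block.

Fix $\gamma\in(0,1/4]$ and suppose $D=\gamma C/20\ge4$. Turn 1 has a single state, and its action has no effect. It is followed by $m$ blocks of lengths $w_1,\dots,w_m$. Put
$$p_j=\frac{D^{-j}}8,\qquad k_j=\lceil\gamma w_j\rceil,\qquad \lambda_j=1-\frac1{4w_j}.$$

In block $j$, with $k=k_j$ and $\lambda=\lambda_j$, the live values are *idle*, *reserve*, and the counters $1,\dots,k$. Playing $\theta_h$ changes nothing. A deviation acts as follows.

- Idle stays idle.
- Counter $c\ge2$ becomes $c-1$. At counter $1$, the deviation is a mistake.
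- Reserve becomes counter $k$ with probability $(1-\lambda)\lambda^k$, becomes idle with probability $(1-\lambda)(1-\lambda^k)$, and otherwise stays reserve.

On entry to block $j$, there is one additional transition.

- Reserve becomes a uniform counter in $[k]$.
- Any other live value becomes reserve with probability $p_j$, counter $c\in[k]$ with probability $p_j(1-\lambda)\lambda^{c-1}$, and idle otherwise.

Just before entry to block 1, the value is reserve with probability $p_0$ and idle otherwise. The tool draws a fresh nonce at each transition.

### 3.2 Deterministic Tools: Live States That Appear Dead

With replay, the learner can examine each state separately, so a cancellation on average is not enough. We need live states from which the learner cannot find a correct completion.

Let $K=2$ and $b=\lfloor H^{1/3}\rfloor$. Use $b$ epochs, each consisting of $b$ blocks of $b$ turns, and put
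$$q_j=\frac{(3/4)^j}{24b^2},\qquad j\in[b].$$

A prompt encodes a binary tree of depth $H$. Its nodes are action prefixes, and a prefix of length $h-1$ belongs to turn $h$. Every node carries a fair bit and a nonce. Every non-root node in epoch $j$ also carries a *seed*. The seed says "tested" with probability $q_j$, says "locked" with probability $q_j$, and is blank otherwise. All these variables are independent.

The hidden state contains the current nonce and all data at strict descendants of the current node. The transitions below are therefore deterministic.

A live value consists of a mode (*idle*, *tested* or *locked*) and a binary flag. It starts as idle with flag $1$. When action $a_h$ leads to node $v$, apply these rules in order.

1. If $a_h$ is a deviation, set the flag to the bit of $v$. In locked mode, the deviation is a mistake.
2. At the end of a block, a run in tested mode with flag $0$ *fails the test*. This is a mistake if $a_h$ is a deviation, and otherwise the mode becomes locked. At the end of every block, the flag is then reset to $1$.
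3. At the end of an epoch, tested becomes idle and, simultaneously, locked becomes tested.
4. If the mode is idle and $v$ has a non-blank seed, adopt the mode named by the seed.

The sequence $\theta$ never makes a mistake, and it passes every test in a block that it plays in full. To a learner that does not know $\theta$, a locked run appears dead, because it must survive another epoch of tests. Thus the two outcomes of a failed test look alike.

## 4 Conclusion, Limitation, and Future Research Direction

Under policy realizability and state coverage, discarding failed trajectories can turn a linear sample complexity into a stretched exponential one. The power of $H$ is $1/2$ for random tools and $1/3$ for deterministic tools, in the coverage regimes stated above. This gives a precise sense in which the negative signal emphasized by Xiong et al. (2024) cannot be replaced.

The results are worst-case and concern samples only. The hard instances have very large state spaces, and the algorithms optimize or vote over $\Pi$. The polynomial bound needs the first mistake to be reported. We do not show that M-DPO or M-KTO attains it, or that these instances explain the gaps observed on benchmarks.

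Three questions remain open. The bounds in Theorem 2 differ by a logarithmic factor in the exponent. Its lower bound needs $C$ to grow with $H$, so deterministic tools with constant $C$ may be easier. Finally, the leading constant in Theorem 1 is determined only as $C\to\infty$.

## References

- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Chaudhry (2026). Is it RL or data? A controlled comparison of GRPO and rejection-sampling fine-tuning. arXiv:2610.25812.
- Chen, Jia, Rakhlin and Xie (2025). Outcome-based online reinforcement learning: Algorithms and fundamental limits.
- Dong et al. (2023). RAFT: Reward ranked finetuning for generative foundation model alignment. TMLR.
- Jia, Rakhlin and Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. ICML.
- Joshi et al. (2025). Learning to answer from correct demonstrations.
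- Kane, Liu, Lovett, Mahajan, Szepesvári and Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. COLT.
- Krishnamurthy, Agarwal and Langford (2016). PAC reinforcement learning with rich observations. NeurIPS.
- Krishnamurthy, Li and Sekhari (2025). The role of environment access in agnostic reinforcement learning. COLT.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning.
- Rajaraman, Huang, Dudik, Schapire, Foster and Krishnamurthy (2026). Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325.
- Ren and Xie (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Sekhari, Dann, Mohri, Mansour and Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS.
- Setlur et al. (2024). RL on incorrect synthetic data scales the efficiency of LLM math reasoning by eight-fold. NeurIPS.
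- Tajwar et al. (2024). Preference fine-tuning of LLMs should leverage suboptimal, on-policy data. arXiv:2404.14367.
- Wang et al. (2023). Math-Shepherd: Verify and reinforce LLMs step-by-step without human annotations. arXiv:2312.08935.
- Xiong et al. (2024). Building math agents with multi-turn iterative preference learning. arXiv:2409.02392.
- Xiong et al. (2025). A minimalist approach to LLM reasoning: From rejection sampling to Reinforce.
- Zelikman, Wu, Mu and Goodman (2022). STaR: Bootstrapping reasoning with reasoning. NeurIPS.

## Appendix A. Notation Table

| Notation | Description |
|---|---|
| $H,K,C$ | Horizon, number of actions, coverage coefficient |
| $\Pi,\overline\Pi$ | Policy class, and its turn-wise combinations with $\pi_{\rm ref}$ |
| $d_h^\pi,\mu_h$ | Mistake-free state measures of $\pi$ and $\pi_{\rm ref}$ |
| $\mathcal L_i,G$ | Lists in Algorithm 2, and their growth factor |
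| $\theta$ | Secret action sequence in the hard instances |
| $\sigma_h,M$ | Secret permutation of states, and the range of the nonces |

## Appendix B. Omitted Theoretical Proofs

### B.1 Proof of Proposition 1

In (a), each failure deletes at least a $1/K$ fraction of the survivors and never deletes $\pi^*$. Hence there are at most $K\log|\Pi|$ failures. Output one of the $n$ policies played, chosen uniformly. Its expected failure probability is at most $K\log|\Pi|/n$, and Markov's inequality gives the claim.

In (b), $\pi^*$ is never deleted. A policy with $J(\pi)<1-\epsilon$ agrees with a failed trajectory with probability at least $\epsilon K^{-H}$ per episode. By a union bound, all such policies are deleted with probability at least $2/3$. Output any survivor. ∎

### B.2 Proof of Theorem 1(a)

The blocks of positive length cover the horizon, since their lengths sum to at least
$$\int_0^{L/(2\log C)}\frac{L-2x\log C}{\log K}\,dx=H.$$

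Let block $j$ start at turn $h_j$. Let $V_j(\pi)$ be the success probability of using $\pi_{\rm ref}$ before the block, $\pi$ inside it and $\hat\pi$ afterward. The variable
$$K^{w_j}\,\mathbf 1\{\text{the episode is correct and agrees with }\pi\text{ on block }j\}$$
has mean $V_j(\pi)$. Its range and variance are at most $K^{w_j}$.

Put $\xi_j=\epsilon/(HC^{j-1})$. By Bernstein's inequality and a union bound, $n_j=O(K^{w_j}\xi_j^{-2}\log(2H|\Pi|))$ episodes estimate every $V_j(\pi)$ within $\xi_j/2$, in all blocks, with probability at least $2/3$.

Let $F_j(s)$ be the probability that $\hat\pi$ makes a mistake when started from $s$ at turn $h_j$, and let $\Delta_j=\sum_s\mu_{h_j}(s)F_j(s)$. Set $\Delta_j=0$ after the last block. Since $\pi^*$ makes no mistake inside block $j$, Assumption 2 gives
$$\mu_{h_j}(\mathcal S_{h_j})-V_j(\pi^*)\le C\Delta_{j+1}.$$
The chosen policy has value at least $V_j(\pi^*)-\xi_j$, so $\Delta_j\le C\Delta_{j+1}+\xi_j$. Therefore
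$$1-J(\hat\pi)=\Delta_1\le\sum_jC^{j-1}\xi_j\le\epsilon.$$
Finally, $K^{w_j}C^{2(j-1)}\le Ke^L$ and there are at most $H$ blocks, which gives the episode bound. ∎

### B.3 Proof of Theorem 1(b)

**Step 1: the latent distribution.** Fix an action sequence, and let $t_j$ count its deviations in block $j$. Just before entry to block $j$, let $g_j$ be the probability of reserve and $f_j$ the probability of all other live values. Thus $g_1=p_0$ and $f_1=1-p_0$.

Inside block $j$, after $t$ deviations,
$$
\begin{aligned}
\Pr(\text{reserve})&=f_jp_j\lambda^t,\\
\Pr(\text{counter }c)&=f_jp_j(1-\lambda)\lambda^{t+c-1}+\frac{g_j}{k}\mathbf 1\{c+t\le k\},\\
\Pr(\text{idle})&=f_j\big[1-p_j-p_j(1-\lambda^k)\lambda^t\big].
\end{aligned}\tag{1}
$$
These formulas hold at $t=0$. A deviation multiplies the reserve mass by $\lambda$ and shifts the counters down. It sends mass $f_jp_j(1-\lambda)\lambda^{t+k}$ to counter $k$ and mass $f_jp_j\lambda^t(1-\lambda)(1-\lambda^k)$ to idle. This proves (1) by induction.

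When the idle and counter masses are added, the terms in $\lambda^t$ cancel. Hence
$$f_{j+1}=f_j(1-p_j)+g_j(1-t_j/k_j)_+,\qquad g_{j+1}=f_jp_j\lambda_j^{t_j}\le p_j.$$

Put $v=\prod_{j=0}^m(1-p_j)$. Since $\sum_{j\ge0}p_j\le1/6$, we have $v\in[5/6,7/8]$ and $f_j\ge5/6$. The success probability is $f_{m+1}+g_{m+1}=v+\delta$, where
$$0\le\delta\le\sum_{j=1}^mp_{j-1}\mathbf 1\{t_j<k_j\}+p_m.\tag{2}$$
In particular, $J(\pi_{\rm ref})\ge5/6$.

**Step 2: the assumptions.** Only deviations can be mistakes, so Assumption 1 holds.

We have $\lambda_j^{2w_j}\ge1/2$. By (1), for every action sequence the idle mass lies in $[1/2,1]$, the reserve mass lies in $[p_j/3,p_j]$, and each counter mass lies in
$$\left[\frac{p_j}{10w_j},\ \frac{p_j}{4w_j}+\frac{Dp_j}{\gamma w_j}\right].$$
The endpoints of the last interval have ratio $5/2+C/2\le C$. After block $m$, the single live value has mass in $[5/6,1]$.

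Every member of $\overline\Pi$, including $\pi_{\rm ref}$, is a mixture of fixed sequences, and the nonce is independent and uniform. So Assumption 2 holds.

**Step 3: the parameters.** Let $\mathrm{Ent}$ be the binary entropy in nats, and put $\kappa=1-\gamma-\mathrm{Ent}(\gamma)/\log2$. Choose $\gamma$ so that $\kappa\ge1-\beta/4$. Then choose $C_0$ so that $C\ge C_0$ implies $D\ge4$ and $\log D\ge\kappa\log C$.

For a fixed action sequence and uniform $\theta$,
$$\Pr(t_j<k_j)\le K^{-w_j}\sum_{t\le\gamma w_j}\binom{w_j}{t}K^t\le K^{-\kappa w_j}.$$
Given $L>0$, set
$$m=\left\lceil\frac{L}{2\log D}\right\rceil,\qquad w_j=\left\lceil\frac{L-2(j-1)\log D}{\kappa\log K}\right\rceil.$$
Then
$$\Pr(t_1<k_1)\le e^{-L},\qquad p_{j-1}^2\Pr(t_j<k_j)\le e^{-L},\qquad p_m^2\le e^{-L}.\tag{3}$$

For fixed $K$, $C$ and $\gamma$, the construction uses $L^2/(4\kappa\log K\log D)+O(L)$ turns. It therefore fits in horizon $H$ for some
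$$L\ge(2\kappa-o(1))\sqrt{H\log K\log C}.$$

**Step 4: indistinguishability.** Consider a learner that uses $n'\le e^L/L^3$ episodes in the blind experiment of Lemma 1. We compare three laws of its transcript.

- $P_\theta$ is the true law.
- $P_0$ gives each episode an independent $\mathrm{Bernoulli}(v)$ outcome.
- $Q_\theta$ agrees with $P_\theta$, except that episodes with $t_1<k_1$ receive a $\mathrm{Bernoulli}(v)$ outcome.

Under $Q_\theta$, (2) shows that each success probability is $v+\delta'$ with
$$0\le\delta'\le\sum_{j=2}^mp_{j-1}\mathbf 1\{t_j<k_j\}+p_m\le\frac1{24}.$$
Since $v+\delta'\in[5/6,11/12]$, the divergence from $\mathrm{Bernoulli}(v)$ to $\mathrm{Bernoulli}(v+\delta')$ is at most $14\delta'^2$.

Under $P_0$, the submitted sequences are independent of $\theta$. The chain rule, Cauchy–Schwarz and (3) give
$$\mathbb E_\theta D_{\rm KL}(P_0\Vert Q_\theta)\le14n'm^2e^{-L}=O(1/L).$$

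Let $E_\theta$ be the event that some episode has $t_1<k_1$. The laws $P_\theta$ and $Q_\theta$ can be coupled to agree until this happens. Thus
$$\mathrm{TV}(P_\theta,P_0)\le Q_\theta(E_\theta)+\mathrm{TV}(Q_\theta,P_0)\le P_0(E_\theta)+2\,\mathrm{TV}(Q_\theta,P_0).$$
By (3) and Pinsker's inequality, the average of the right side over $\theta$ tends to zero, uniformly over learners.

Episodes fail with probability at least $1/8$ under $P_0$. Lemma 2 therefore rules out $n\le e^L/L^3-20$ episodes. Since $2\kappa\ge2-\beta/2$, the theorem follows. ∎

### B.4 Proof of Theorem 2(a)

Set
$$\Gamma=8C^3H^2,\qquad \xi=\frac{\epsilon}{2\Gamma^\ell},\qquad G=2\lceil2C^2\ell+\log(1/\xi)\rceil.$$

Consider one stage. Let $U_i$ be the set of states at turn $t_i$ from which every member of $\mathcal L_i$ makes a mistake, and put $z_i=\mu_{t_i}(U_i)$. The error inherited from later stages is $\Delta=z_{p+1}$. For the last stage, take $U_{p+1}=\emptyset$.

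Let $W_i$ be the set of states at turn $t_i$ from which $\pi^*$ reaches $U_{i+1}$. Assumption 2 gives
$$\mu_{t_i}(W_i)\le Cz_{i+1}.\tag{4}$$

**Step 1: sampling error.** For a batch of prefixes and a set $A$ of states, let $\hat\mu(A)$ be the fraction of prefixes that are mistake-free and end in $A$. This quantity is used only in the analysis.

Given earlier batches, $W_i$ is fixed and there are at most $(|\Pi|G^\ell)^{G^\ell}$ possible lists $\mathcal L_i$. There are at most $2H$ batches. By Hoeffding's inequality,
$$n_0=O\!\left(\xi^{-2}G^\ell\log(2H|\Pi|G^\ell)\right)$$
ensures, with probability at least $2/3$, that all the following are within $\xi$ of their means:

- $\hat\mu(W_i)$;
- $\hat\mu(U_i\setminus W_i)$, for every possible list $\mathcal L_i$;
- the certification frequency of every rule in $\Pi$, at each turn.

We assume this event from now on.

**Step 2: the greedy list.** Write $N=|\mathcal L_{i+1}|$. After $k$ greedy choices, let $x_k$ be the $\hat\mu$-mass of unsolved states, and let $y_k$ be the part of that mass outside $W_i$. The $N$ pairs $(\pi^*,g)$ together solve every state outside $W_i$. Hence
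$$x_{k+1}\le x_k-y_k/N,\qquad y_k\ge x_k-\hat\mu(W_i).$$
It follows that $x_{GN/2}\le\hat\mu(W_i)+e^{-G/2}$.

Since $y_k$ is nonincreasing, the remaining $GN/2$ choices give $(G/2)\,y_{GN}\le x_{GN/2}$. Combining this with (4), Step 1 and $e^{-G/2}\le\xi$, we obtain
$$\mu_{t_i}(U_i\setminus W_i)\le\frac{2C}{G}z_{i+1}+3\xi.\tag{5}$$

**Step 3: errors do not compound within a stage.** Follow $\pi_{\rm ref}$ until $t_i$ and $\pi^*$ afterward. A run that is in $U_i$ at turn $t_i$ either ends the stage in $U_{p+1}$ or visits $U_j\setminus W_j$ for some $j\ge i$.

Put $z=\max_{i\le p+1}z_i$. Applying Assumption 2 to this single policy, and then (5), gives
$$z\le C\Delta+C\ell\left(\frac{2C}{G}z+3\xi\right).$$
Since $G\ge4C^2\ell$,
$$z\le2C\Delta+6C\ell\xi.\tag{6}$$

**Step 4: returning to one policy.** At a turn $h$ in window $i$, the action of $\pi^*$ is certified at every mistake-free prefix, unless $\pi^*$ leads from it to $U_{i+1}$. Its certification probability is therefore at least $\mu_h(\mathcal S_h)-Cz$.

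The certification probability of $\hat\pi_h$ is smaller by at most $2\xi$. Certified actions are not mistakes, so
$$\mu_h\{s:r_h(s,\hat\pi_h(s))=0\}\le Cz+2\xi.$$

Now follow $\pi_{\rm ref}$ until $t_1$ and $\hat\pi$ afterward. This policy belongs to $\overline\Pi$. By Assumption 2 and (6), the error passed to the preceding stage is
$$\Delta'\le CH(Cz+2\xi)+C\Delta\le\Gamma(\Delta+\xi).$$
After at most $\ell$ stages, $1-J(\hat\pi)\le2\Gamma^\ell\xi=\epsilon$.

The algorithm uses at most $2Hn_0K^\ell G^\ell$ episodes. Since $G\le(CH\log(e/\epsilon))^{O(1)}$, this is the stated bound. ∎

### B.5 Proof of Theorem 2(b)

**Step 1: the assumptions.** Only deviations can be mistakes, so Assumption 1 holds. Along any fixed path, the expected number of non-blank seeds is at most $2b^2\sum_jq_j\le1/4$. A path with only blank seeds is correct. Hence $J(\pi_{\rm ref})\ge3/4$.

Fix an action sequence. Let $\alpha_j$ be the probability that the run is live and in tested mode just after rule 3 at the end of epoch $j$, with $\alpha_0=0$. We say such a run is *carried* into the next epoch.

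A run carried into epoch $j$ can be carried out only by failing a test and making no later deviation in that epoch. A failed test requires a deviation in its block. So the run must fail the test of the last block containing a deviation, which has conditional probability at most $1/2$. Any other run carried out must have met a non-blank seed in epoch $j$. Therefore
$$\alpha_j\le\frac{\alpha_{j-1}}2+2b^2q_j,\qquad\text{and so}\qquad \alpha_j\le6b^2q_j.$$
At any turn of epoch $j$, the probability of being live and not idle is thus at most $\alpha_{j-1}+2b^2q_j\le10b^2q_j$.

We next bound the reference measure from below. At the first turn of a block, the flag is $1$ under every policy. At any other turn, each flag value has probability at least $1/4$ under $\pi_{\rm ref}$, independently of the seeds. All earlier seeds on the path are blank with probability at least $3/4$.

Consequently, at every turn after the first, each possible pair of mode and flag has reference mass at least $3q_j/16$, or at least $3/16$ if the mode is idle. The ratio of latent masses is at most $160b^2/3\le54H^{2/3}$. Coverage is immediate at turn 1 and after turn $b^3$.

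The remaining hidden data have the same law for every fixed sequence and are independent of the latent value. Members of $\overline\Pi$ are mixtures of fixed sequences, so Assumption 2 follows.

**Step 2: a null experiment.** For each node $v$ reached by completing a block, define a *test bit* as follows. If that block contains a deviation, use the bit of the node reached by its last deviation. Otherwise use a new independent fair bit.

The node reached by the last deviation determines $v$, since the rest of the block follows $\theta$. Distinct nodes $v$ therefore use distinct bits. For every $\theta$, the test bits are independent, fair, and independent of the seeds.

The null experiment evaluates a path by examining the first non-blank seed in each epoch, if there is one.

- If it says locked, the path fails.
- If it says tested, the path fails unless the test bits of that block and of all later blocks in the epoch equal $1$.

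The path is correct if no epoch makes it fail. The law of this experiment does not depend on $\theta$.

The expected number of non-blank seeds on a fixed path tends to $1/4$. For large $b$, an episode on a fresh prompt therefore meets one with probability at least $1/5$, and it fails with probability at least $1/10$.

**Step 3: coupling.** Call a queried path *exceptional* if any of the following holds:

1. one of its blocks equals the corresponding block of $\theta$;
2. it has a non-blank seed in the last epoch;
3. in some epoch, its first $b-1$ test bits all equal $1$.

We claim that every other path has the same outcome in the true and null experiments. On such a path, the flag examined by each test is the corresponding test bit. If the null outcome is correct, the true run never becomes locked and never fails a test, so it is also correct.

Suppose the null outcome is a failure, and let $j$ be the first epoch responsible. Then $j<b$, because condition 2 does not hold. In epoch $j$, the true run makes a mistake or becomes locked. If it survives, it begins epoch $j+1$ in tested mode.

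Since condition 3 does not hold, the run fails one of the first $b-1$ tests of that epoch. It then makes a mistake at once or becomes locked. In the latter case it makes a mistake in the next block, which contains a deviation because condition 1 does not hold. This proves the claim.

**Step 4: exceptional paths are hard to find.** Consider $n'$ adaptive queries to the null experiment.

The queries are independent of $\theta$. For uniform $\theta$, condition 1 therefore occurs with probability at most $n'b^22^{-b}$.

For the other conditions, reveal extra information after each query. Reveal all seeds on the path. In each epoch, reveal test bit $b$, and also reveal test bits $b-1,b-2,\dots$ in that order until the first zero. This information determines the outcome. Each seed or bit has its original law when it is first revealed.

Condition 2 then occurs with probability at most $2n'b^2q_b=n'(3/4)^b/12$.

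For condition 3, fix an epoch. For $i\le b-1$, let $Z_i$ count the distinct nodes, over all prompts, that complete block $i$ of this epoch and whose test bit has been revealed to be $1$. Each query reveals at most one new bit for block $b-1$, so $\mathbb EZ_{b-1}\le n'/2$.

For $i<b-1$, a node's bit is revealed only if it has a descendant counted by $Z_{i+1}$. Distinct nodes at the same depth have disjoint sets of descendants. So at most $Z_{i+1}$ bits for block $i$ are revealed, each of them fair when revealed. This gives
$$\mathbb EZ_i\le\tfrac12\mathbb EZ_{i+1},\qquad\text{and hence}\qquad \mathbb EZ_1\le n'2^{1-b}.$$
Condition 3 in this epoch implies $Z_1\ge1$.

By Step 3, the true blind experiment, averaged over $\theta$, differs from the null experiment in total variation by at most
$$n'\left(b^22^{-b}+\tfrac1{12}(3/4)^b+b\,2^{1-b}\right).$$
Since $\log(4/3)>1/4$, this tends to zero for $n'\le\exp(H^{1/3}/4)+20$. Lemma 2 completes the proof. ∎

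### B.6 Proof of Theorem 3

The upper bounds follow from Proposition 1(b) and Theorem 1(a).

**The family.** There is one prompt, and the first action has no effect. The tool returns a uniform $x\in\{\pm1\}^N$. It also returns a permuted pair consisting of a nonce and an independent $\mathrm{Bernoulli}(8\epsilon)$ coin.

Actions are $\pm1$, the reference policy is uniform, and policy $i$ plays $x_i$ at turn 2. In task $i$, the second action is a mistake exactly when the coin is $1$ and the action differs from $x_i$. Both assumptions hold.

**Removing the labels.** Append a large fixed number of test episodes of the output policy, and then let $M\to\infty$. By Lemma 1 and the law of large numbers, an $\epsilon$-accurate learner yields a learner for the blind experiment whose output has error at most $2\epsilon$ with probability at least $1/2$, in every task.

Put $p=4\epsilon$. Let $\rho_{i,t}=\mathbb E[a_2x_i]$ for the policy used in episode $t$, where $t=n+1$ denotes the output. In task $i$, this policy has error $p(1-\rho_{i,t})$. An output with error at most $2\epsilon$ thus has $\rho_{i,n+1}\ge1/2$, which implies the event
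$$E_i=\Big\{\sum_{t\le n+1}\rho_{i,t}^2\ge\tfrac14\Big\}.$$
Bessel's inequality gives $\sum_i\rho_{i,t}^2\le1$. Hence at most $4(n+1)$ of the events $E_i$ occur on any transcript.

**Change of measure.** Let $P_i$ be the law of the transcript in task $i$. Let $P_0$ be its law when each episode fails independently with probability $p$.

For one episode, the likelihood ratio is $1+pa_2x_i/(1-p)$ on a success, and $1-\rho_{i,t}$ on $\bot$. Its conditional second moment under $P_0$ is
$$1+\frac{p^2}{1-p}+p\rho_{i,t}^2\le\exp(2p^2+p\rho_{i,t}^2).$$

Each $\rho_{i,t}$ is known before episode $t$ is run. We can therefore stop the likelihood ratio just before the sum defining $E_i$ reaches $1/4$, and $E_i$ is determined at that time. The stopped ratio has second moment at most $\exp(2np^2+1)$. Cauchy–Schwarz gives
$$\tfrac14\le P_i(E_i)^2\le e^{32n\epsilon^2+1}P_0(E_i).$$
Averaging over $i$ yields
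$$N\le16(n+1)e^{32n\epsilon^2+1}.$$

If $n+1\le\sqrt N$, then $N\ge10^8$ implies $n\ge\log N/(128\epsilon^2)$. Otherwise $n+1>\sqrt N\ge N^{1/4}/\epsilon^2$. In both cases $n=\Omega(\log N/\epsilon^2)$. ∎

## Appendix C. Technical Lemmas

For a random tool, a *node* is a pair consisting of an episode and a turn after the first. For a deterministic tool, it is a pair consisting of a prompt draw and an action prefix. In all our constructions, distinct nodes have independent nonces.

The *blind experiment* keeps the hidden dynamics unchanged. It replaces the permuted part of the state at each node by an independent uniform label, which is reused if the node is revisited. The learner could generate these labels itself. In the two constructions of Section 3, a blind episode therefore amounts to choosing an action sequence and observing its outcome.

**Lemma 1 (Permuted states).** Let the $\sigma_h$ be independent uniform permutations, and fix the horizon and the number of episodes. As $M\to\infty$, the total variation distance between the true transcript, averaged over the permutations, and the blind transcript tends to zero, uniformly over learners.

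*Proof.* The number of nodes, including the whole tree of each drawn prompt, is bounded independently of $M$. With probability $1-O(1/M)$, all their nonces are distinct.

Reveal each permutation only as its values are needed. While the nonces are distinct, every new node receives a uniform unused label from a set of size at least $M$, whatever its hidden state is. This sampling without replacement can be coupled with independent sampling, with failure probability $O(1/M)$. ∎

**Lemma 2 (From testing to learning).** Consider either construction of Section 3. Suppose there is a null experiment with the following two properties.

- Each episode on a fresh prompt draw fails with conditional probability at least $1/10$.
- For every learner using $n+20$ episodes, the blind transcript, averaged over $\theta$, is within total variation $1/4$ of the null transcript.

Then, for sufficiently large $M$, no learner with $n$ episodes of outcome feedback is $1/100$-accurate on the family indexed by $\theta$ and the permutations.

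*Proof.* Run the output of such a learner on 20 fresh prompt draws. In every task, all 20 episodes are correct with probability at least $(2/3)(0.99)^{20}>1/2$.

In the null experiment, this probability is at most $0.9^{20}<0.13$. By the hypothesis and Lemma 1, its average over the true tasks is at most $0.13+1/4+o(1)<1/2$, a contradiction. ∎
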